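\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\nF}[1]{\left\|#1\right\|_F}
\newcommand{\nS}[1]{{\left|\kern-0.25ex\left|\kern-0.25ex\left|#1\right|\kern-0.25ex\right|\kern-0.25ex\right|}}

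\begin{document}

\title[A short proof of the deterministic equivalent]{A short proof of the
quantitative deterministic equivalent of sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and elementary proof of a theorem of Chouard, which compares
the expected resolvent of a sample covariance matrix with concentrated i.i.d.\
columns to its deterministic equivalent, in Frobenius norm and with an explicit
dependence on the spectral parameter. The stability analysis of the
self-consistent equation is replaced by an exact factorization, valid at any
distance from the solution.

As a by-product the exponents improve, and the conditions linking the spectral
parameter to the dimension disappear.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The spectrum of the sample covariance matrix $K=\frac1nXX^\top$, where $X$ has
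$n$ independent columns in $\R^p$ and $p/n$ is close to $\gamma$, has been
studied since the work of Mar\v{c}enko and Pastur \cite{MP67}. It is described
by the free multiplicative convolution $\mathrm{MP}(\gamma)\boxtimes\mu_\Sigma$,
where $\Sigma=\E[K]$. This was proved for linear images of vectors with
independent entries in \cite{SB95,Sil95}, then for columns whose quadratic forms
concentrate in \cite{BZ08}.

Finer information is carried by the resolvent $\cG=(K-zI_p)^{-1}$, which is
close to a non-random matrix $\bG$, its deterministic equivalent in the sense of
\cite{HLN07}. For a Lipschitz concentrated $X$ and a fixed $z$, Louart and
Couillet \cite{LC21} showed that $\nF{\E[\cG]-\bG}=O(n^{-1/2})$. Chouard
\cite[Theorem~2.3]{Cho22} made this bound polynomial in $z$, so that $z$ may
approach the positive half-line as $n$ grows. This is the theorem that we prove
again here.

Several later results overlap with it. The bounds of \cite{Lou26} and
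\cite{SD26} need only moment assumptions, but keep $z$ in a fixed compact subset
of $\C\setminus[0,\infty)$. In \cite{SDCL24} the columns are centered and $z$ is
negative; the rate $n^{-1/2}|z|^{-3}$ obtained there is better, in that case,
than both Chouard's and ours. The local laws of \cite{FMPW26,MM26} reach the
optimal scale by much longer arguments, for centered columns, on regular
spectral domains and up to factors $n^{\varepsilon}$. To our knowledge, the
original proof is the only one that covers the whole statement.

Our proof is simpler in two ways. The first concerns the stability of the
self-consistent equation, which we write $\cH(\fc)=z$. For complex $z$,
\cite{Cho22} proves a contraction property in a semi-metric, makes up for the
missing triangle inequality with two perturbation lemmas, and must check that
the error is small enough for them to apply. We factor $\cH(\fl)-z$ instead, and
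read off from a sign that
\[
 \left|\frac{\fl-\fc}{\fl-\bar\fc}\right|\le\frac{|\cH(\fl)-z|}{\Im(z)}
 \qquad\text{for \emph{every} $\fl$ in the upper half-plane.}
\]
The second concerns the probabilistic estimates. We apply the Cauchy--Schwarz
inequality conditionally on all columns but one, so that we only meet quadratic
forms with a fixed matrix. This removes the co-resolvent, the three variance
bounds for quadratic forms with a random matrix, and the bound on the variance
of a product used in \cite{Cho22}. What is left of the Hanson--Wright inequality
takes a few lines to prove. Thus no estimate is quoted from the literature.

Some ingredients are borrowed, although we prove them again. The Leave-One-Out
(LOO) method is classical \cite{SB95,BZ08}, and the approximate equation of
Section~\ref{s:first} has the same shape as the one in \cite{SDCL24}. The
passage through an intermediate equivalent and the Lipschitz bound for the
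resolvent come from \cite{LC21,Cho22}. The truncation in Section~\ref{s:conc} is
Adamczak's idea \cite{Ada15}. Identities \eqref{e:divided} and \eqref{e:ward}
are those of the usual uniqueness proof \cite{SB95}. The factorization
\eqref{e:factor} that we draw from them has the form of the Berkson--Porta
representation in complex analysis \cite{BP78}; we have not seen it used for
this problem.

\section{Setting}

\subsection{Notations and definitions}

We write $\|\cdot\|$, $\nF{\cdot}$ and $\nS{\cdot}$ for the Euclidean, Frobenius
and spectral norms, and $A^\dagger$ for the conjugate transpose. For $p\times p$
complex matrices we use without mention
\[
 \nF{A}=\sup_{\nF{B}\le1}|\Tr(BA)|,\qquad \nF{AB}\le\nF{A}\nS{B},\qquad
 \nF{A}\le p^{1/2}\nS{A}.
\]
The variance of a complex random variable is
$\Var[\xi]=\E|\xi-\E[\xi]|^2=\frac12\E|\xi-\xi'|^2$, where $\xi'$ is an
independent copy of $\xi$.

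Let $\R^+=[0,\infty)$, $\R^{*-}=(-\infty,0)$ and $\C^+=\{\Im(z)>0\}$. We speak
of the \emph{real case} if $z\in\R^{*-}$ and of the \emph{complex case} if
$z\in\C^+$. The Stieltjes transform of a measure $\mu$ is
$g_\mu(z)=\int(t-z)^{-1}\mu(dt)$.

Let $\gamma=p/n$, and let $\Sigma$ be a real positive semi-definite matrix with
eigenvalues $\lambda_1,\dots,\lambda_p$ and spectral distribution $\mu_\Sigma$.
Recall \cite{MP67,Sil95} that $\nu=\mathrm{MP}(\gamma)\boxtimes\mu_\Sigma$ and
$\check\nu=(1-\gamma)\delta_0+\gamma\nu$ are probability measures on $\R^+$, the
first being defined by the equation
\begin{equation}\label{e:MP}
 g_\nu(z)=\frac1p\sum_{j=1}^p
 \frac1{(1-\gamma-\gamma zg_\nu(z))\lambda_j-z},\qquad z\in\C^+ .
\end{equation}
Here $1-\gamma-\gamma zg_\nu(z)=-zg_{\check\nu}(z)$. This number is positive for
$z<0$, so \eqref{e:MP} extends to $\R^{*-}$ by continuity. The deterministic
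equivalent is
\[
 \bG(z)=\left(-zg_{\check\nu}(z)\Sigma-zI_p\right)^{-1}.
\]

\subsection{Main results}

Let $X\in\R^{p\times n}$ be a random matrix with first column $x$. We put
$K=\frac1nXX^\top$, $\Sigma=\E[xx^\top]$ and $\cG=\cG(z)=(K-zI_p)^{-1}$.

\begin{ass}\label{Ass}
For some constant $C_0\ge1$:
\begin{enumerate}
\item The columns of $X$ are i.i.d.\ and $\nS{\Sigma}\le C_0$.
\item For all $t\ge0$ and all $f:\R^{p\times n}\to\C$ that are $1$-Lipschitz in
Frobenius norm, $\Pp(|f(X)-\E[f(X)]|\ge t)\le C_0e^{-t^2/C_0}$.
\item $\gamma\le C_0$.
\end{enumerate}
\end{ass}

Throughout, $C$ is a constant that depends only on $C_0$ and may change from one
occurrence to the next.

\begin{thm}\label{MainThm}
Under Assumptions \ref{Ass}, for every $n$:
\begin{enumerate}
\item If $z\in\R^{*-}$ and $|z|\le C_0$, then
$\displaystyle\nF{\E[\cG(z)]-\bG(z)}\le\frac{C}{n^{1/2}|z|^4}$.
\item If $z\in\C^+$ and $\Im(z)\le C_0$, then
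$\displaystyle\nF{\E[\cG(z)]-\bG(z)}\le\frac{C|z|^2}{n^{1/2}\Im(z)^8}$.
\end{enumerate}
\end{thm}

\begin{rem}
This contains \cite[Theorem 2.3]{Cho22}, with its uniformity in the constants.
The rates there are $n^{-1/2}|z|^{-11/2}$ and $n^{-1/2}|z|^{5/2}\Im(z)^{-9}$,
and in the two cases we have respectively
\[
 \frac1{|z|^4}\le\frac{C_0^{3/2}}{|z|^{11/2}},\qquad
 \frac{|z|^2}{\Im(z)^8}=\frac{\Im(z)}{|z|^{1/2}}\cdot\frac{|z|^{5/2}}{\Im(z)^9}
 \le C_0^{1/2}\frac{|z|^{5/2}}{\Im(z)^9}.
\]
We do not need the other hypotheses of that theorem, namely $|z|^{-7}=O(n)$ or
$\Im(z)^{-16}|z|^7=o(n)$, a lower bound on $\gamma$, and a bound on $\|\E[x]\|$.
\end{rem}

A small change in the proof gives the following complement, on which
Theorem~\ref{MainThm} does not depend.

\begin{prop}\label{Extension}
Theorem \ref{MainThm} still holds if Assumption \ref{Ass}\,(2) is replaced by
the condition $\Var[x^\top Bx]\le C_0\nF{B}^2$ for all $B\in\C^{p\times p}$.
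\end{prop}

\subsection{Organization of the paper}

Sections \ref{s:conc} and \ref{s:res} contain three elementary lemmas. In
Section \ref{s:first} we show that $\E[\cG]$ nearly solves the self-consistent
equation, and in Section \ref{s:stab} that this equation is globally stable.
Section \ref{s:proof} puts the two facts together. From now on $X$ and $z$ are
as in Theorem \ref{MainThm}.

\section{Concentration of quadratic forms}\label{s:conc}

\begin{lem}\label{Quad}
For any deterministic $B\in\C^{p\times p}$, $\Var[x^\top Bx]\le C\nF{B}^2$.
\end{lem}

\begin{proof}
After symmetrizing and rescaling, we may assume that $B=B^\top$ and
$\nF{B}\le1$. For $t>0$ consider the closed convex set
$S_t=\{y\in\R^p:\|By\|\le t\}$. The variable $\|Bx\|$ is a $1$-Lipschitz
function of $X$, and $\E\|Bx\|^2=\Tr(B\Sigma B^\dagger)\le C_0$. Hence
$\Pp(x\notin S_t)\le Ce^{-t^2/C}$.

The form $Q(y)=y^\top By$ is $2t$-Lipschitz on $S_t$, because
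$Q(y)-Q(y')=(y-y')^\top B(y+y')$. Its composition $Q_t$ with the nearest point
projection onto $S_t$ is therefore $2t$-Lipschitz on $\R^p$, and equals $Q$ on
$S_t$. If $x'$ is an independent copy of $x$, then
\begin{align*}
 \Pp\big(|Q(x)-Q(x')|>t^2\big)
 &\le2\Pp(x\notin S_t)+2\Pp\big(|Q_t(x)-\E[Q_t(x)]|>t^2/2\big)\\
 &\le Ce^{-t^2/C}.
\end{align*}
Integrating against $4t^3\,dt$ gives $\E|Q(x)-Q(x')|^2\le C$.
\end{proof}

\section{Properties of the resolvent}\label{s:res}

To treat both cases at once we set
\[
\begin{array}{lll}
 \eta=|z|^{-1}, & \Omega=(-\infty,z] & \text{in the real case,}\\[2pt]
 \eta=\Im(z)^{-1},\quad & \Omega=\{\fl\in\C:\Im(\fl)\ge\Im(z)\}\quad
 & \text{in the complex case,}
\end{array}
\]
and $\theta=\eta|z|$. Thus $\theta\ge1$ and $\eta\ge1/C_0$. The closed convex
set $\Omega$ lies at distance $1/\eta$ from $\R^+$. In particular
$\nS{(M-\fl I_p)^{-1}}\le\eta$ whenever $\fl\in\Omega$ and $M$ is positive
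semi-definite.

\begin{lem}\label{InOmega}
If $A$ and $M$ are positive semi-definite, then
$z+z\Tr\big(A(M-zI_p)^{-1}\big)\in\Omega$.
\end{lem}

\begin{proof}
Computed in an eigenbasis of $M$, the second term is a non-negative combination
of numbers $z/(\lambda-z)$ with $\lambda\ge0$. These are negative in the real
case, and have imaginary part $\lambda\Im(z)/|\lambda-z|^2\ge0$ in the complex
case.
\end{proof}

\begin{lem}\label{VarG}
For any deterministic $B\in\C^{p\times p}$,
$\Var[\Tr(B\cG)]\le Cn^{-1}\theta\eta^3\nF{B}^2$.
\end{lem}

\begin{proof}
Since $\cG K=I_p+z\cG$, we have
$\nS{\cG X}^2=n\nS{\cG K\cG^\dagger}\le2n\theta\eta$, and the same bound holds
for the transpose $X^\top\cG$. The differential of $X\mapsto\cG$ is
$Y\mapsto-\frac1n\cG(YX^\top+XY^\top)\cG$. This map is thus
$(8\theta\eta^3/n)^{1/2}$-Lipschitz in Frobenius norm, and we conclude by
integrating the tail in Assumption \ref{Ass}\,(2).
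\end{proof}

The LOO resolvent $\cG_-=(K-\frac1nxx^\top-zI_p)^{-1}$ is independent of $x$.
Let
\[
 q=\frac1nx^\top\cG_-x,\qquad s=\frac1{1+q}.
\]
By Lemma \ref{InOmega}, $z(1+q)\in\Omega$, so $s$ is well defined and
$|s|\le\theta$. Applying the identity $\cG_--\cG=\frac1n\cG xx^\top\cG_-$ to $x$
gives the first of the following formulas, and the other two follow from it:
\begin{equation}\label{e:LOO}
 \cG x=s\,\cG_-x,\qquad \cG_--\cG=\frac sn\,\cG_-xx^\top\cG_-,\qquad
 \frac1nx^\top\cG x=1-s.
\end{equation}

\section{First deterministic equivalent}\label{s:first}

For $\fl\in\C\setminus\R^+$ let $\bG^\fl=\frac\fl z(\Sigma-\fl I_p)^{-1}$. We
first compare $\E[\cG]$ with $\bG^\fb$, where
\[
 \fb=z+\frac zn\Tr(\E[\cG]\Sigma).
\]
Lemma \ref{InOmega} and the convexity of $\Omega$ show that $\fb\in\Omega$.

\begin{prop}\label{First}
The matrix $D=(\E[\cG]-\bG^\fb)(\Sigma-\fb I_p)$ satisfies
$\nF{D}\le Cn^{-1/2}\theta^2\eta^3$.
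\end{prop}

\begin{proof}
\emph{First step: decomposition.} The columns being exchangeable,
$\E[\cG xx^\top]=\E[\cG K]=I_p+z\E[\cG]$. Set
\begin{equation}\label{e:R}
 R=\E[\cG xx^\top]-\E[s]\E[\cG]\Sigma=I_p+z\E[\cG]-\E[s]\E[\cG]\Sigma.
\end{equation}
Since $\cG x=s\,\cG_-x$, we have the telescopic sum
\[
 R=\underbrace{\E\big[s\,\cG_-(xx^\top-\Sigma)\big]}_{R_1}
  +\underbrace{\E\big[s(\cG_--\cG)\big]}_{R_2}\Sigma
  +\underbrace{\E\big[s(\cG-\E[\cG])\big]}_{R_3}\Sigma .
\]

\emph{Second step: each $\nF{R_i}$ is at most $Cn^{-1/2}\theta^2\eta^2$.} The
subscript $x$ indicates integration in $x$ alone, the other columns being fixed.
A prime indicates that $x$ has been replaced by an independent copy. Let $B$ be
deterministic with $\nF{B}\le1$.

We have $|s-s'|=|ss'|\,|q-q'|\le\theta^2|q-q'|$. So by Lemma \ref{Quad},
\[
 \Var_x[s]\le\theta^4\Var_x[q]\le Cn^{-2}\theta^4\nF{\cG_-}^2
 \le Cn^{-1}\theta^4\eta^2 .
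\]
By the same lemma, $\xi=x^\top B\cG_-x$ satisfies $\Var_x[\xi]\le C\eta^2$.
Therefore
\[
 |\Tr(BR_1)|=\big|\E\big[(s-\E_x[s])(\xi-\E_x[\xi])\big]\big|
 \le Cn^{-1/2}\theta^2\eta^2 .
\]

By \eqref{e:LOO}, $R_2=\frac1n\E\big[\cG_-\E_x[s^2xx^\top]\cG_-\big]$. For unit
vectors $u,v\in\C^p$, the Cauchy--Schwarz inequality gives
$|\E_x[s^2(u^\dagger x)(x^\top v)]|\le\theta^2\nS{\Sigma}$. Hence
\[
 \nF{R_2}\le p^{1/2}\nS{R_2}\le Cn^{-1/2}\theta^2\eta^2 .
\]

Finally, by Lemma \ref{VarG},
\[
 |\Tr(BR_3)|\le\theta\Var[\Tr(B\cG)]^{1/2}\le Cn^{-1/2}(\theta\eta)^{3/2}
 \le Cn^{-1/2}\theta^2\eta^2 .
\]

\emph{Third step: elimination of $\E[s]$.} Let $r=\frac1n\Tr R$. The last
identity of \eqref{e:LOO} and the definition of $\fb$ give
\[
 r=1-\E[s]-\E[s]\Big(\frac\fb z-1\Big)=1-\frac\fb z\E[s].
\]
Multiplying \eqref{e:R} by $\fb/z$, we get
\[
 \frac\fb zR=\frac\fb zI_p+\fb\,\E[\cG]-(1-r)\E[\cG]\Sigma=r\,\E[\cG]\Sigma-D .
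\]
Now $|\fb/z|\le C\eta$, $|r|\le n^{-1}p^{1/2}\nF{R}$ and
$\nF{\E[\cG]\Sigma}\le C_0p^{1/2}\eta$. Thus $\nF{D}\le C\eta\nF{R}$, and the
second step concludes.
\end{proof}

\section{Stability of the self-consistent equation}\label{s:stab}

\subsection{Reformulation}

For $\fl\in\C\setminus\R^+$ we define
\[
 \bW^\fl=I_p+z\bG^\fl=(\Sigma-\fl I_p)^{-1}\Sigma,\qquad
 \cH(\fl)=\fl-\frac\fl n\Tr\bW^\fl=\fl-\frac zn\Tr(\bG^\fl\Sigma).
\]
In an orthonormal eigenbasis of $\Sigma$, the matrix $\bW^\fl$ is diagonal with
entries $w_j(\fl)=\lambda_j/(\lambda_j-\fl)$. For $\fl\in\Omega$ we have
$|w_j(\fl)|\le\rho$, where $\rho=1$ in the real case and $\rho=C_0\eta$ in the
complex case.

Let $\fc=-1/g_{\check\nu}(z)$, so that $\bG(z)=\bG^\fc$. As $\check\nu$ is a
probability measure on $\R^+$, we have $\fc<0$ in the real case and $\fc\in\C^+$
in the complex case. Equation \eqref{e:MP} says that
$g_\nu(z)=\frac1p\Tr\bG^\fc$, whence
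\begin{equation}\label{e:c}
 \frac z\fc=1-\gamma\big(1+zg_\nu(z)\big)=1-\frac1n\sum_{j=1}^pw_j(\fc),
 \qquad\text{that is,}\qquad\cH(\fc)=z .
\end{equation}
Note that $\fl\,w_j(\fl)=\lambda_jw_j(\fl)-\lambda_j$ and that
\begin{equation}\label{e:w}
 w_j(\fl)-w_j(\fl')=\frac{\lambda_j(\fl-\fl')}{(\lambda_j-\fl)(\lambda_j-\fl')}.
\end{equation}
Subtracting $\cH(\fc)$ from $\cH(\fl)$, we obtain for all
$\fl\in\C\setminus\R^+$
\begin{equation}\label{e:divided}
 \cH(\fl)-z=(\fl-\fc)\Big(1-\frac1n\sum_{j=1}^pw_j(\fc)w_j(\fl)\Big).
\end{equation}

\subsection{A global stability bound}

\begin{prop}\label{Stab}
For every $\fl\in\Omega$, $\nS{\bW^\fl-\bW^\fc}\le2\rho\eta\,|\cH(\fl)-z|$.
\end{prop}

\begin{proof}
\emph{Real case.} All the $w_j(\fl)$ and $w_j(\fc)$ lie in $[0,1]$. By
\eqref{e:c}, the last factor of \eqref{e:divided} is thus at least $z/\fc>0$.
With \eqref{e:w} this gives
\[
 |w_j(\fl)-w_j(\fc)|\le\frac{|\fl-\fc|}{|\fc|}\le\eta\,|\cH(\fl)-z| .
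\]

\emph{Complex case.} Since $\cH(\bar\fc)=\bar z$, identity \eqref{e:divided} at
the point $\bar\fc$ reads
\begin{equation}\label{e:ward}
 1=\frac{\Im(z)}{\Im(\fc)}+\frac1n\sum_{j=1}^p|w_j(\fc)|^2 .
\end{equation}
In particular $\fc\in\Omega$. We substitute \eqref{e:ward} for the $1$ in
\eqref{e:divided}, and apply \eqref{e:w} to $w_j(\bar\fc)-w_j(\fl)$. The result
is the factorization
\begin{equation}\label{e:factor}
 \cH(\fl)-z=(\fl-\fc)(\bar\fc-\fl)
 \Bigg[\frac{\Im(z)}{\Im(\fc)}\cdot\frac1{\bar\fc-\fl}
 +\frac1n\sum_{j=1}^p\frac{|w_j(\fc)|^2}{\lambda_j-\fl}\Bigg].
\end{equation}
Every term in the bracket has a non-negative imaginary part, and that of the
first is
\[
 \frac{\Im(z)}{\Im(\fc)}\cdot\frac{\Im(\fc)+\Im(\fl)}{|\bar\fc-\fl|^2}
 \ge\frac{\Im(z)}{|\bar\fc-\fl|^2}.
\]
Hence $|\fl-\fc|/|\fl-\bar\fc|\le\eta\,|\cH(\fl)-z|$. By \eqref{e:w} and
$|\lambda_j-\fc|=|\lambda_j-\bar\fc|$, we conclude that
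\[
 |w_j(\fl)-w_j(\fc)|
 =\frac{|\fl-\fc|}{|\fl-\bar\fc|}\,\big|w_j(\fl)-\overline{w_j(\fc)}\big|
 \le2\rho\eta\,|\cH(\fl)-z| .\qedhere
\]
\end{proof}

\section{Proof of the main results}\label{s:proof}

\begin{proof}[Proof of Theorem \ref{MainThm}]
The matrix $\E[\cG]-\bG^\fb=D(\Sigma-\fb I_p)^{-1}$ has Frobenius norm at most
$\eta\nF{D}$. By the definitions of $\fb$ and $\cH$,
\[
 |\cH(\fb)-z|=\Big|\frac zn\Tr\big((\E[\cG]-\bG^\fb)\Sigma\big)\Big|
 =\Big|\frac zn\Tr(D\bW^\fb)\Big|\le\frac{|z|}n\,p^{1/2}\rho\nF{D}.
\]
Proposition \ref{Stab} with $\fl=\fb$ then gives
\[
 \nF{\bG^\fb-\bG^\fc}\le\frac{p^{1/2}}{|z|}\nS{\bW^\fb-\bW^\fc}
 \le2\gamma\rho^2\eta\nF{D}.
\]
We add the two bounds and use Proposition \ref{First} and $\rho\ge1$:
\[
 \nF{\E[\cG]-\bG(z)}\le(1+2\gamma\rho^2)\,\eta\nF{D}
 \le Cn^{-1/2}\rho^2\theta^2\eta^4 .
\]
The factor $\rho^2\theta^2\eta^4$ equals $|z|^{-4}$ in the real case and
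$C_0^2|z|^2\Im(z)^{-8}$ in the complex case.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Extension}]
Lemma \ref{Quad} now holds by hypothesis, so only the bound on $R_3$ needs a new
argument. Recall that $s=1-\frac1nx^\top\cG x$. By exchangeability we may
replace it in $R_3$ by its average over the columns, which is
$1-\gamma-\frac zn\Tr\cG$. Thus
\[
 R_3=-\frac zn\E\big[(\Tr\cG-\E[\Tr\cG])\,\cG\big],\qquad
 \nF{R_3}\le Cn^{-1/2}\theta\Var[\Tr\cG]^{1/2}.
\]
By \eqref{e:LOO}, $h=\Tr(\cG_--\cG)$ equals $sk$ with
$k=\frac1nx^\top\cG_-^2x$. Moreover $|h|\le2\eta$, since $\cG_--\cG$ has rank at
most one. The identity
\[
 h-h'=s'\big((k-k')-h(q-q')\big)
\]
and the hypothesis yield $\E|h-h'|^2\le Cn^{-1}\theta^2\eta^4$. For a square
integrable symmetric function $f$ of $n$ i.i.d.\ columns, the Efron--Stein
inequality \cite[Theorem 3.1]{BLM13} states that $\Var[f]\le\frac n2\E|f-f'|^2$.
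With $f=\Tr\cG$ we have $f-f'=h'-h$, so $\Var[\Tr\cG]\le C\theta^2\eta^4$. Hence
$\nF{R_3}\le Cn^{-1/2}\theta^2\eta^2$ as before.
\end{proof}

\end{document}
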